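# Edge-Consensus Learning for Non-Convex Stochastic Optimization on Irregular and Lossy Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge-Consensus Learning (ECL) is a primal-dual method for decentralized learning with heterogeneous data. Takezawa, Niwa and Yamada proved convergence rates for a relaxation of it, the G-ECL, and left the rates of the ECL itself open. We prove these rates in the non-convex, convex and strongly convex settings, with smaller network factors. With reliable links, the inverse spectral gap $1/p$ can be replaced by $\min\{1/p,D^2\}$, where $D$ is the diameter.

Our analysis also allows messages to be lost at random, without the sender being told. In this model we give two multi-round variants for non-convex problems. The first is optimal up to a logarithm on rings, tori and complete binary trees. The second, after a warm-up, attains the rate $\mathcal O(\sqrt{r_0\sigma^2L/(nR)}+Lr_0\log n/(pR))$ whenever each link delivers with probability at least its mixing weight. This rate depends on neither the heterogeneity nor the loss probabilities, and it is optimal up to $\log n$ on regular expanders.

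## 1 Introduction

In decentralized learning, $n$ nodes train one model by communicating with their neighbors. The Gossip algorithm slows down when the nodes hold different data distributions [3]. The ECL [2] was designed to avoid this effect.

Takezawa, Niwa and Yamada [1] rewrote the ECL as a gossip step with a corrected gradient. Treating the mixing matrix, step size and penalties as independent gives the G-ECL, for which their Theorem 3 provides heterogeneity-free rates. That theorem does not cover the ECL, where these quantities are coupled. In the convex cases it also initializes the correction with gradients at the unknown minimizer.

Sharper rates are known for exact diffusion and gradient tracking [4, 5], and multi-round gossip is optimal in the spectral gap up to logarithms [6, 7]. These results rely on doubly stochastic mixing, which has two drawbacks. First, every mixing matrix has gap $\mathcal O(1/n)$ on some graphs of constant diameter, such as a star. Second, a message lost in one direction changes the network average. The non-convex stochastic guarantees that we know for such losses assume bounded heterogeneity [11] or have constants exponential in $n$ [10].

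This paper makes three contributions.

- We prove rates for the unmodified ECL in all three settings, on every connected graph and with lossy links (Theorem 1). This answers the question left open in [1].
- We give two variants with near-optimal non-convex rates under message loss (Theorems 2 and 3). On a complete graph where each node hears about one random neighbor per round, the second attains the centralized rate up to $\log n$. A method that waits for prescribed links in each iteration pays a factor $n$ there.
- We prove a lower bound that matches these two rates up to a logarithm on the graph families named above (Theorem 4).

**Table 1.** Non-convex rates of the form $\sqrt{\frac{r_0\sigma^2L}{nR}}+\big(\frac{T_1r_0^2L^2\sigma^2}{R^2}\big)^{1/3}+\frac{T_2Lr_0}{R}$, with initialization terms and warm-ups omitted. Here $q$ is the delivery probability, $b'=\|W-I\|_F^2$ and $\Lambda\le\log(2+n)$.

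| Method | Links | $T_1$ | $T_2$ |
|---|---|---|---|
| G-ECL [1] | reliable | $(1+b'/p^3)/p$ | $\sqrt{1+b'}/p^2$ |
| Exact diffusion, gradient tracking [4, 5] (lazy $W$) | reliable | $\tilde{\mathcal O}(1/p)$ | $\tilde{\mathcal O}(1/p)$ |
| Multi-round gossip [6, 7] | reliable | $0$ | $\tilde{\mathcal O}(p^{-1/2})$ |
| Minibatch SGD on a spanning tree (cf. [8]) | reliable | $0$ | $D$ |
| **ECL** (Theorem 1) | reliable | $\min\{1/p,D^2\}$ | $\min\{1/p,D^2\}$ |
| **ECL** (Theorem 1) | $q\ge1/n$ | $1/(qp)$ | $1/(qp)$ |
| **M-ECL** (Theorem 2) | any $q$ | $0$ | $\Lambda\min\{p^{-1/2},D\}/q$ |
| **RG-ECL** (Theorem 3) | $q_e\ge W_e$ | $0$ | $(\log n)/p$ |

**Notation:** A capital letter $X$ denotes the matrix with columns $x_1,\dots,x_n\in\mathbb R^d$, and $X-y$ subtracts $y$ from each column. Unmarked norms are Euclidean or Frobenius. We write $\bar x=\frac1n\sum_ix_i$ and $\operatorname{var}(X)=\frac1n\|X-\bar x\|^2$. The endpoints of an edge $e$ are called $i$ and $j$, and $\sum_{i,e}$ runs over all pairs with $i\in e$. Constants in $\lesssim$ and $\mathcal O$ depend only on the ECL parameter $\theta$.

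## 2 Preliminary

### 2.1 Problem Setting

The $n\ge2$ nodes of a connected undirected graph of diameter $D$ minimize $f=\frac1n\sum_if_i$, where $f^\star=\inf f>-\infty$. In one round, node $i$ may compute one stochastic gradient of $f_i$ and send one message to each neighbor.

Let $b_{i,e}\in\{0,1\}$ indicate that the message sent by $i$ along $e$ arrives. This happens with probability $q_e>0$, and the sender does not observe $b_{i,e}$. The setting of [1] is $q_e=1$.

### 2.2 Mixing Matrix

A *mixing matrix with gap* $p\in(0,1]$ is a symmetric doubly stochastic matrix $W$, supported on the edges and the diagonal, with $\operatorname{var}(XW)\le(1-p)\operatorname{var}(X)$ for all $X$. Its second eigenvalue is at most $1-p/2$. Hence, with $W_e=W_{ij}$,
$$\sum_eW_e\|x_i-x_j\|^2\ge\tfrac p2\|X-\bar x\|^2.\tag{1}$$

### 2.3 Edge-Consensus Learning

Fix $\theta\in(0,1)$. Node $i$ stores a vector $u_{i|j}$ for each neighbor $j$. In the notation of [1], $u_{i|j}=A_{i|j}z_{i|j}$. Given node weights $\beta_i>0$, edge weights $a_e$ and inputs $v_i$, one *exchange* is
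$$x_i^+=\frac{\beta_iv_i+\sum_{e\ni i}a_eu_{i|j}}{\beta_i+\sum_{e\ni i}a_e},\qquad u_{j|i}^+=u_{j|i}+\theta b_{i,e}\,(2x_i^+-u_{i|j}-u_{j|i}).\tag{2}$$
Node $i$ sends the single vector $2x_i^+-u_{i|j}$. A receiver that hears nothing keeps its old value, as in [9].

The ECL with step size $\eta$ and penalties $\alpha_{i|j}=a_e/\eta$ performs one exchange per round. It uses $\beta_i=1$ and $v_i=x_i^{(r)}-\eta g_i^{(r)}$, where $g_i^{(r)}$ is a stochastic gradient at $x_i^{(r)}$, and sets $x_i^{(r+1)}=x_i^+$.

## 3 Structure of the ECL

**Organization:** Sec. 3.1 rewrites the exchange, Sec. 3.2 chooses its weights, and Sec. 3.3 identifies an average that follows SGD. The proofs are in Appendix B.

### 3.1 Reformulation

Define
$$\bar u_e=\tfrac12(u_{i|j}+u_{j|i}),\quad c_i=\sum_{e\ni i}a_e(u_{i|j}-\bar u_e),\quad\delta_{i,e}=x_i^+-\bar u_e,\quad\mathcal D=\sum_{i,e}a_e\|\delta_{i,e}\|^2.$$

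**Lemma 1.** We have $\sum_ic_i=0$, and an exchange satisfies
$$\beta_i(x_i^+-v_i)+\sum_{e\ni i}a_e\delta_{i,e}=c_i,\tag{3}$$
$$\bar u_e^+=\bar u_e+\theta(b_{i,e}\delta_{i,e}+b_{j,e}\delta_{j,e}),\qquad c_i^+=c_i+\theta\sum_{e\ni i}a_e(b_{j,e}\delta_{j,e}-b_{i,e}\delta_{i,e}).\tag{4}$$

For $\theta=\frac12$ and reliable links, $c_i/\eta$ is the gradient correction of [1].

### 3.2 Choice of Hyperparameters

Choose weights $w_e\ge0$ with $\sum_ew_e\le n/2$ whose support connects all nodes. Edges of weight zero are not used in (2), and $q$ denotes the smallest $q_e$ on the remaining edges. Set
$$a_e=2\theta q_ew_e,\qquad m_i=1+\sum_{e\ni i}w_e,\qquad M=\sum_im_i\in[n,2n].$$
Unlike [1, Assumption 1], we do not require equal weighted degrees. Write $\|X\|_m^2=\sum_im_i\|x_i\|^2$ and $\hat x=\frac1M\sum_im_ix_i$.

**Definition 1.** Let $\chi$ and $\kappa$ be the smallest numbers in $[1/q,\infty)$ such that, for all $X$,
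$$\|X-\hat x\|_m^2\le\chi\sum_eq_ew_e\|x_i-x_j\|^2,\qquad\|X-\hat x\|_m^2\le\kappa^2\sum_eq_e^2w_e\|x_i-x_j\|^2.$$

The definition gives $\kappa^2\le\chi/q\le\chi^2$.

**Proposition 1.** Let $W$ be a mixing matrix with gap $p$.

- **(a)** The weights $w_e=W_e$ give $\chi\le4/(qp)$ and $\kappa\le2/(q\sqrt p)$.
- **(b)** Let $n_e$ count the nodes below $e$ in a breadth-first spanning tree. The weights $w_e=n_e/(2D)$ on this tree give $\chi\le4D^2/q$ and $\kappa\le2D/q$.
- **(c)** Suppose that $q_e\ge W_e$ for all $e$. The weights $w_e=1/n$ on the edges with $W_e\ge p/(4n)$ give $\kappa\le6n/p$.

The construction in (b) follows the almost-mixing Markov chains of Olesker-Taylor and Zanetti [14].

### 3.3 Property of Average Sequence

With unequal degrees or lost messages, $\bar x$ no longer follows SGD. We therefore include the edge variables in the average:
$$y=\frac1M\Big(\sum_ix_i+\sum_e2w_e\bar u_e\Big).\tag{5}$$

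**Lemma 2.** Suppose that the $b_{i,e}$ are independent and that $(1-q_e)w_e\le1$ for all $e$. Let $\eta'=\eta n/M\in[\eta/2,\eta]$. Then the ECL satisfies
$$y^{(r+1)}=y^{(r)}-\eta'\bar g^{(r)}+\varepsilon^{(r)}.$$
Given the past and the current gradients, $\varepsilon^{(r)}$ has mean zero and second moment at most $2\mathcal D/n^2$.

## 4 Multi-Round ECL and Recentered G-ECL

Both variants are built from two routines. Throughout, $K$ is even.

- $\mathsf{Avg}_K(V)$ performs $K$ exchanges with $\beta_i=m_i/\kappa$ and fixed inputs $V$. It returns the mean of the last $K/2$ outputs. The variables $u_{i|j}$ are kept from one call to the next.
- $\mathsf{Mix}_K(V)$ starts from $X=V$ and performs $K$ rounds of
$$x_i^+=x_i+\frac14\sum_{e\ni i}\frac{b_{j,e}}{q_e}W_e(x_j-x_i).$$

Let $\tilde V$ have columns $\frac{M}{nm_i}v_i$. Its $m$-weighted mean is $\bar v$, and $\|\tilde V\|_m\le2\|V\|$. Column $i$ of $G^t$ is the mean of $K$ stochastic gradients of $f_i$ at $x_i^t$. All nodes start at a common point $x^0$, and an iteration of either variant takes $2K$ rounds.

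**Multi-round ECL (M-ECL).** Set $u_{i|j}=x^0$ and iterate
$$X^{t+1}=\mathsf{Avg}_K(X^t-\eta\tilde G^t).$$
The first call uses $K+R_0$ exchanges.

**Recentered G-ECL (RG-ECL).** Iterate
$$Z^t=G^t-H^t,\qquad X^{t+1}=\mathsf{Mix}_K(X^t-\eta Z^t),\qquad H^{t+1}=H^t+\frac{Z^t-\mathsf{Mix}_K(Z^t)}{\sqrt n}-O^t.\tag{6}$$
Epoch $k\ge0$ consists of iterations $kn,\dots,kn+n-1$. During its $nK$ sampling rounds, the nodes run $\mathsf{Avg}_{nK}(\tilde H^{kn})$. The output serves as $O^t$ in the last iteration of the epoch, and $O^t=0$ otherwise.

For the warm-up, set $u_{i|j}=0$, draw a separate batch $G$ at $x^0$, and put $H^0=G-\mathsf{Avg}_{R_0}(\tilde G)$. Then run $\mathsf{Avg}_{R_0}(\tilde H^0)$ and discard its output.

The update of $H$ in (6) is the G-ECL correction with $\alpha_{i|j}=0$, damped by $n^{-1/2}$. Lost messages make $\bar h^t$ drift away from zero, and $O^t$ removes this drift. Each message contains at most two vectors and no acknowledgement.

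## 5 Setup

**Assumption 1 ($L$-smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded Gradient Noise).** Given the past, the stochastic gradients of a round are independent and unbiased, with variance at most $\sigma^2$.

**Assumption 3 (Links).** The indicators $b_{i,e}$ are independent across directions, edges and rounds, and are independent of the gradient samples.

**Assumption 4 ($\mu$-convexity).** Each $f_i-\frac\mu2\|\cdot\|^2$ is convex, and $f$ has a minimizer $x^\star$.

We make no assumption on heterogeneity. The number $\zeta_0^2=\frac1n\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2$ concerns only the initial point. We measure the local iterates by
$$\mathsf G(X)=\frac1n\sum_i\mathbb E\|\nabla f(x_i)\|^2,\qquad\mathsf F(X)=\frac1n\sum_i\mathbb Ef(x_i)-f^\star.$$
Below, $C_\theta$ is a sufficiently large constant depending only on $\theta$.

## 6 Convergence Results

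### 6.1 Main Theorems

**Theorem 1 (ECL).** Suppose that Assumptions 1–3 hold, that $(1-q_e)w_e\le1$ for all $e$, and that $x_i^{(0)}=\bar u_e^{(0)}=x^0$. Let
$$s=C_\theta L\chi\sqrt{1+\frac1{nq}},\qquad\zeta_c^2=\frac1n\sum_i\Big\|\nabla f_i(x^0)-\nabla f(x^0)-\frac{c_i^{(0)}}{\eta}\Big\|^2,$$
where the initial corrections $c_i^{(0)}/\eta$ are fixed vectors with sum zero. For every $R\ge1$, each of the following bounds holds for some $\eta\le1/s$.

**Non-convex:** With $r_0=f(x^0)-f^\star$,
$$\frac1R\sum_{r<R}\mathsf G(X^{(r)})\lesssim\sqrt{\frac{r_0\sigma^2L}{nR}}+\Big(\frac{\chi r_0^2L^2\sigma^2}{R^2}\Big)^{1/3}+\frac{sr_0+\zeta_c^2/q}{R}.$$

**General Convex:** Under Assumption 4 with $\mu=0$, and with $r_0=\|x^0-x^\star\|^2$,
$$\frac1R\sum_{r<R}\mathsf F(X^{(r)})\lesssim\sqrt{\frac{r_0\sigma^2}{nR}}+\Big(\frac{\chi r_0^2L\sigma^2}{R^2}\Big)^{1/3}+\frac{sr_0+\zeta_c^2/(qL)}{R}.$$

**Strongly Convex:** Under Assumption 4 with $\mu>0$, let $r_0=\|x^0-x^\star\|^2$, and let the weights $\omega_r\propto(1-\eta\mu/4)^{-r}$ sum to one. Then
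$$\sum_{r<R}\omega_r\mathsf F(X^{(r)})+\frac\mu n\mathbb E\|X^{(R)}-x^\star\|^2\le\tilde{\mathcal O}\Big(\Big(sr_0+\frac{\zeta_c^2}{qL}\Big)\exp\Big[-\frac{\mu R}{4s}\Big]+\frac{\sigma^2}{\mu nR}+\frac{\chi L\sigma^2}{\mu^2R^2}\Big).$$

The same bounds hold with each $x_i^{(r)}$ replaced by $\bar x^{(r)}$.

The initializations in [1, Theorem 3] give $\zeta_c=0$ in the non-convex case and $\zeta_c^2\le L^2r_0$ in the convex cases. In both situations $sr_0$ absorbs the term containing $\zeta_c$. The local initialization $u_{i|j}=x^0$ gives $\zeta_c=\zeta_0$.

In the next two theorems, $r_0=f(x^0)-f^\star>0$ and $T=\max\{1,\lfloor R/(2K)\rfloor\}$. The numbers $K$ and $R_0$ are rounded up to even integers. The iterates $X^0,\dots,X^{T-1}$ require at most $R+2R_0$ rounds.

**Theorem 2 (M-ECL).** Suppose that Assumptions 1–3 hold. Let $\eta=1/(2L)$ and
$$\Lambda=\log\Big(2+\min\Big\{n,\frac{\sigma^2R}{\kappa^2Lr_0}\Big\}\Big),\quad K=C_\theta\kappa\Lambda+\sqrt{\frac{\sigma^2R}{nLr_0}},\quad R_0=C_\theta\kappa\log\Big(2+\frac{\zeta_0^2}{Lr_0}\Big).$$
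Then
$$\frac1T\sum_{t<T}\mathsf G(X^t)\lesssim\sqrt{\frac{r_0\sigma^2L}{nR}}+\frac{\kappa\Lambda Lr_0}{R}.$$

**Theorem 3 (RG-ECL).** Suppose that Assumptions 1–3 hold. Let $W$ be a mixing matrix with gap $p$ such that $q_e\ge W_e$ for all $e$. Use any weights with $\kappa\le6n/p$, which exist by Proposition 1(c). Let
$$\eta=\frac1{C_\theta L},\qquad K=\frac{C_\theta\log n}{p}+\sqrt{\frac{\sigma^2R}{nLr_0}},\qquad R_0=C_\theta\kappa\log\Big(n+\frac{\zeta_0^2}{Lr_0}\Big).$$
Then
$$\frac1T\sum_{t<T}\mathsf G(X^t)\lesssim\sqrt{\frac{r_0\sigma^2L}{nR}}+\frac{Lr_0\log n}{pR}.$$

For the lower bound, say that a node *knows* a coordinate once that coordinate is nonzero in a gradient it has computed, or once it receives a message from a node that knew it. An algorithm is *zero-respecting* if each node's queries and outputs are supported on the coordinates it knows. Messages may have any size. Our algorithms are zero-respecting when $x^0=0$.

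**Theorem 4 (Lower Bound).** Suppose that two sets of at least $n/8$ nodes each are at graph distance $\ell\ge1$. Let $\bar q=\max_i\sum_{e\ni i}q_e$, let $L,r_0>0$, and let $R\ge(\ell+\log n)/\bar q$. Under Assumption 3, there are $L$-smooth functions $f_i$ with $f(0)-f^\star\le r_0$ such that, even with exact gradients, every output $x$ of a zero-respecting algorithm within $R$ rounds satisfies
$$\mathbb E\|\nabla f(x)\|^2\gtrsim\frac{\ell Lr_0}{\bar qR}.$$

**Limitation:** We assume $\theta<1$, independent losses and known problem parameters. The condition $(1-q_e)w_e\le1$ in Theorem 1 holds for reliable links and for the weights of Proposition 1(a), but it can exclude heavy tree weights on lossy links. The warm-up in Theorem 3 is independent of the target accuracy, but it can be of order $n/p$ times a logarithm. Our convex rates are not accelerated.

### 6.2 Discussion

First, consider reliable links. Proposition 1 gives $\chi\le4\min\{1/p,D^2\}$ for every mixing matrix, so Theorem 1 improves both network factors of [1] in Table 1. Take a star, or two cliques of equal size joined by an edge. Testing (1) with an indicator vector shows that every mixing matrix has $p=\mathcal O(1/n)$. The bounds in [4, 5] then have $T_2=\Omega(n)$, and those in [6, 7] have $T_2=\Omega(\sqrt n)$. The ECL has $T_1,T_2=\mathcal O(1)$.

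Next, consider rings, two-dimensional tori and complete binary trees with $q_e=q$. Here $\ell$ can be taken of order $D$, and $\bar q\le4q$. Theorems 2 and 4 therefore identify the optimal network factor as $D/q$, up to $\Lambda$. When $\sigma=0$, they agree up to a constant. The statistical term is unavoidable even for a centralized method with $nR$ samples [17].

Finally, consider a $k$-regular expander with $q_e=q$, for example the complete graph. The choice $W_e=\min\{q,1/(2k)\}$ gives $p\gtrsim\min\{1,qk\}$. Theorem 3 then has network factor $(1+\frac1{qk})\log n$. Theorem 4 with $\ell=1$, together with the centralized lower bound $\Omega(Lr_0/R)$ [16], matches it up to $\log n$. Repeating transmissions on a spanning tree costs at least $1/q$ expected rounds per iteration. At $q=1/k$, Theorem 3 improves on that by a factor of order $k/\log n$.

## 7 Conclusion

The ECL itself converges with linear speedup and without a heterogeneity assumption, in the non-convex and both convex settings. Unequal penalties let it avoid the spectral bottleneck of doubly stochastic mixing. Under one-way message loss, the factor $1/q$ is necessary on the sparse graphs above. After a warm-up, it can be removed whenever the delivery probabilities dominate a mixing matrix.

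## Appendix A. Related Work

### A.1 Reliable Links

With $\theta=\frac12$, equal weighted degrees and reliable links, the ECL is an instance of EXTRA [18]. In that special case Theorem 1 essentially recovers the rate of [5]. The new parts are general $\theta$, the diameter bound and lossy links.

Some known refinements are not subsumed by Theorem 1. These include averaging the noise term over the spectrum [19], momentum [20], and accelerated convex rates [21]. Spanning trees are used by other algorithms in [8, 22]. The batching in the M-ECL follows [6, 7], and with reliable links Theorem 2 agrees with the best known rates up to a logarithm.

### A.2 Unreliable Links

Bastianello et al. [9] analyze relaxed ADMM with packet loss for convex problems and exact local minimization. R-FAST [10] uses running sums and bounded delays. Yau et al. [12] study primal-dual methods on random undirected subgraphs, and Liang et al. [13] treat time-varying row-stochastic networks. To our knowledge, none of these gives a rate of the form in Theorem 3.

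### A.3 Techniques

The cross term in Lemma 3 is the usual device of hypocoercivity [23]. The descent inequalities and step-size tuning in Appendix D follow [3]. Lemma 6 is the descent identity used in [25], and Lemma 7 is an estimate of the type proved in [15]. Periodically resetting an accumulated error, as in (6), is familiar from SARAH [24].

## Appendix B. Proofs for Section 3

**Proof of Lemma 1.** The vectors $u_{i|j}-\bar u_e$ and $u_{j|i}-\bar u_e$ are opposite, so $\sum_ic_i=0$. The first formula in (2) says that $\beta_i(x_i^+-v_i)+\sum_{e\ni i}a_e(x_i^+-u_{i|j})=0$, which is (3). The second says that $u_{j|i}^+=u_{j|i}+2\theta b_{i,e}\delta_{i,e}$, which gives (4). ∎

**Proof of Proposition 1.** Recall that $\hat x$ minimizes $\|X-y\|_m$ over $y$.

(a) Here $m_i\le2$, so (1) gives $\|X-\hat x\|_m^2\le\frac4p\sum_ew_e\|x_i-x_j\|^2$. Now use $q_e\ge q$.

(b) Each node lies below at most $D$ edges, so $\sum_ew_e\le n/2$. Likewise, $e$ and the edges below it have total weight at most $n_e/2$. Hence the nodes below $e$ have total mass $\sum m_i\le2n_e$. Cauchy–Schwarz along each path to the root $o$ gives
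$$\|X-x_o\|_m^2\le D\sum_e2n_e\|x_i-x_j\|^2=4D^2\sum_ew_e\|x_i-x_j\|^2.$$

(c) Since $\sum_{i<j}\|x_i-x_j\|^2=n\|X-\bar x\|^2$, the discarded edges contribute at most $\frac p4\|X-\bar x\|^2$ to (1). The retained edges satisfy $q_e\ge\frac p{4n}$ and $q_e^2w_e\ge\frac p{4n^2}W_e$. As $m_i\le2$,
$$\sum_eq_e^2w_e\|x_i-x_j\|^2\ge\frac{p^2}{16n^2}\|X-\bar x\|^2\ge\frac{p^2}{32n^2}\|X-\hat x\|_m^2.\qquad∎$$

**Proof of Lemma 2.** Summing (3) over $i$ and using (4) gives the identity with
$$\varepsilon=\frac{2\theta}M\sum_{i,e}w_e(b_{i,e}-q_e)\delta_{i,e}.$$
By independence, its second moment is $\frac{2\theta}{M^2}\sum_{i,e}(1-q_e)w_ea_e\|\delta_{i,e}\|^2\le2\mathcal D/n^2$. ∎

## Appendix C. Contraction of the Exchange

### C.1 Additional Notation

Let $\mathcal K$ be the graph Laplacian with edge weights $k_e=\theta q_ea_e=a_e^2/(2w_e)$. For $C$ with $\sum_ic_i=0$, let $\Psi$ solve $\Psi\mathcal K=C$ with $\hat\psi=0$. Define
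$$\|C\|_*^2=\langle C,\Psi\rangle=\sum_ek_e\|\psi_i-\psi_j\|^2.$$
Definition 1 gives the first bound below. Cauchy–Schwarz in $\langle C,\Psi\rangle$ then gives the second:
$$\|\Psi\|_m\lesssim\kappa\|C\|_*,\qquad\|C\|_*^2\lesssim\kappa^2\sum_i\|c_i\|^2/m_i.\tag{7}$$
If $c_i=\sum_{e\ni i}a_ed_{i|j}$ with $d_{i|j}=-d_{j|i}$, then $\langle C,\Psi\rangle=\sum_ea_e\langle d_{i|j},\psi_i-\psi_j\rangle$. Hence
$$\|C\|_*^2\le\sum_e2w_e\|d_{i|j}\|^2.\tag{8}$$

We study two random linear recursions $S\mapsto S^+$, both given by (3) and (4).

| | State $S$ | $\beta_i$ | $v_i$ | $y$ | $\omega$ | $\tau$ |
|---|---|---|---|---|---|---|
| Type I | $(X,\bar u,C)$ | $1$ | $x_i$ | Eq. (5) | $1$ | $\chi$ |
| Type II | $(\bar u,C)$ | $m_i/\kappa$ | $0$ | $0$ | $0$ | $\kappa$ |

In both cases $\tau\ge\kappa\ge1/q$. Define
$$P=\omega\|X-y\|^2+\sum_e2w_e\|\bar u_e-y\|^2,\qquad\mathcal V=P+\|C\|_*^2,\qquad\mathcal N=\mathcal D+\sum_i\beta_i\|x_i^+-v_i\|^2.$$
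Both $X^+$ and $\mathcal N$ are determined by $S$. In this appendix, $\Delta$ denotes a one-step increment.

### C.2 Convergence Analysis

**Lemma 3.** There is a constant $\gamma_0\in(0,1]$, depending only on $\theta$, such that each type has a quadratic form $\Phi$ with $\mathcal V\le\Phi\lesssim\mathcal V$ and
$$\mathbb E\Phi(S^+)\le(1-\gamma_0/\tau)\Phi(S)-(1-\theta)\mathcal N.$$

*Proof.* **Step 1: energy.** Keep $y$ fixed and expand $U=\sum_e2w_e\|\bar u_e-y\|^2+\|C\|_*^2$. By (4), $\mathbb E\Delta C=-X^+\mathcal K$. Using $\sum_ic_i=0$ and (3), the first-order terms have expectation
$$2\sum_{i,e}a_e\langle\bar u_e-y,\delta_{i,e}\rangle-2\sum_i\langle c_i,x_i^+-y\rangle=2\sum_i\beta_i\langle v_i-x_i^+,x_i^+-y\rangle-2\mathcal D.$$
By (8) and the parallelogram identity, the second-order terms satisfy
$$\mathbb E\Big[\sum_e2w_e\|\Delta\bar u_e\|^2+\|\Delta C\|_*^2\Big]\le4\theta^2\sum_{i,e}q_ew_e\|\delta_{i,e}\|^2=2\theta\mathcal D.\tag{9}$$

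In Type I,
$$2\langle x_i-x_i^+,x_i^+-y\rangle=\|x_i-y\|^2-\|x_i^+-y\|^2-\|x_i^+-x_i\|^2,$$
and updating $y$ can only decrease $P$. In Type II, the inner-product term equals $-2\sum_i\beta_i\|x_i^+\|^2$. In both cases,
$$\mathbb E\mathcal V(S^+)\le\mathcal V(S)-(1-\theta)\mathcal N.\tag{10}$$

**Step 2: the primal part.** Let $z=\hat x^+$ in Type I and $z=0$ in Type II. Then $\|X^+-z\|_m^2\lesssim\tau\mathcal N$. For Type I this follows from Definition 1 and $x_i^+-x_j^+=\delta_{i,e}-\delta_{j,e}$. For Type II it follows from $m_i=\kappa\beta_i$.

Replacing $y$ by $z$ cannot decrease $P$, so
$$P\le2\|X^+-z\|_m^2+2\omega\|X^+-X\|^2+2\sum_{i,e}w_e\|\delta_{i,e}\|^2.$$
Since $w_e\lesssim\tau a_e$, we obtain
$$P+\|X^+-\hat x^+\|_m^2\lesssim\tau\mathcal N.\tag{11}$$

**Step 3: the dual part.** Let $\Pi$ have columns $\pi_i=\omega x_i+\sum_{e\ni i}w_e\bar u_e$, and let $J=\langle\Pi,\Psi\rangle$. For every $\Psi'$ with $\hat\psi'=0$, Cauchy–Schwarz gives
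$$|\langle\Pi,\Psi'\rangle|\le\sqrt P\,\|\Psi'\|_m.\tag{12}$$
In Type I one first subtracts $m_iy$ from $\pi_i$, which does not change the inner product. By (7), $|J|\lesssim\kappa\mathcal V$.

We bound the three terms of $\Delta J=\langle\Delta\Pi,\Psi\rangle+\langle\Pi,\Delta\Psi\rangle+\langle\Delta\Pi,\Delta\Psi\rangle$. Equations (3) and (4) give
$$\mathbb E\Delta\pi_i=c_i-(1-\omega)\beta_ix_i^+-\frac12\sum_{e\ni i}a_e(x_i^+-x_j^+).$$
In Type II we have $\sum_i\beta_i\|\psi_i\|^2\lesssim\kappa\|C\|_*^2$ by (7). In both types, $\sum_ea_e\|\psi_i-\psi_j\|^2\lesssim\|C\|_*^2/q$ and $\sum_ea_e\|x_i^+-x_j^+\|^2\le2\mathcal D$. Therefore
$$\mathbb E\langle\Delta\Pi,\Psi\rangle\ge\|C\|_*^2-\mathcal O(\sqrt{\tau\mathcal N})\|C\|_*\ge\tfrac12\|C\|_*^2-\mathcal O(\tau\mathcal N).$$

Next, $\mathbb E\Delta\Psi=-(X^+-\hat x^+)$. So (11) and (12) give $|\mathbb E\langle\Pi,\Delta\Psi\rangle|\lesssim\tau\mathcal N$. Finally, Cauchy–Schwarz, (7) and (9) give
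$$\mathbb E|\langle\Delta\Pi,\Delta\Psi\rangle|\le\mathbb E\Big[\Big(\omega\|\Delta X\|^2+\sum_e2w_e\|\Delta\bar u_e\|^2\Big)^{1/2}\|\Delta\Psi\|_m\Big]\lesssim\kappa\mathcal N.$$
Together with (11), these bounds show that
$$\mathcal V\le2\,\mathbb E\Delta J+\mathcal O(\tau\mathcal N).\tag{13}$$

**Step 4: the quadratic form.** Let $S_k$ be the trajectory started at $S_0=S$. By (10), $\sum_k\mathbb E\mathcal N(S_k)\lesssim\mathcal V(S)$ and $\mathbb E|J(S_k)|\lesssim\kappa\mathcal V(S)$. Summing (13) gives $\sum_{k\ge0}\mathbb E\mathcal V(S_k)\lesssim\tau\mathcal V(S)$. Set
$$\Phi(S)=\mathcal V(S)+\frac1\tau\sum_{k\ge0}\mathbb E\mathcal V(S_k).$$
This is a quadratic form with $\mathcal V\le\Phi\lesssim\mathcal V$. The random maps are i.i.d., so (10) yields
$$\mathbb E\Phi(S^+)\le\Phi(S)-\mathcal V(S)/\tau-(1-\theta)\mathcal N.\qquad∎$$

For the routine $\mathsf{Avg}$, define the residual
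$$\mathcal R(u;V)=\sum_e2w_e\|\bar u_e-\hat v\|^2+\|C-C^V\|_*^2,\qquad c_i^V=\beta_i(\hat v-v_i).$$
It vanishes when all $u_{i|j}$ and all $v_i$ equal one vector.

**Lemma 4.** Let $K\ge\kappa$. Suppose that $\mathsf{Avg}_K(V)$ starts from $u$, ends at $u'$ and returns $O$. Then, for every $V'$,
$$\mathbb E\big[\mathcal R(u';V)+\|O-\hat v\|_m^2\big]\lesssim\exp\Big[-\frac{\gamma_0K}{2\kappa}\Big]\big(\mathcal R(u;V')+\|V-V'\|_m^2\big).$$

*Proof.* By (3) and (4), the state $(\bar u-\hat v,\,C-C^V)$ follows the Type II recursion, with output $X^+-\hat v$. Its energy $\mathcal V$ equals $\mathcal R(u;V)$. Jensen's inequality and Lemma 3 give
$$\mathbb E\|O-\hat v\|_m^2\le\frac{2\kappa}K\sum_{k\ge K/2}\mathbb E\mathcal N(S_k)\lesssim\mathbb E\Phi(S_{K/2}).$$
The contraction in Lemma 3 now proves the claim for $V'=V$.

For general $V'$, we have $\sum_e2w_e\|\hat v-\hat v'\|^2\le\|V-V'\|_m^2$. By (7), also $\|C^V-C^{V'}\|_*^2\lesssim\|V-V'\|_m^2$. Hence $\mathcal R(u;V)\lesssim\mathcal R(u;V')+\|V-V'\|_m^2$. ∎

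## Appendix D. Proof of Theorem 1

### D.1 Additional Notation

Let $C^\circ(y)$ have columns $\nabla f_i(y)-\nabla f(y)$. This map is $\sqrt nL$-Lipschitz. With the Type I form $\Phi$, define
$$S^{(r)}=\big(X^{(r)},\,\bar u^{(r)},\,C^{(r)}-\eta C^\circ(y^{(r)})\big),\qquad\Phi_r=\tfrac1n\mathbb E\Phi(S^{(r)}),$$
$$\Gamma_r=\mathbb E\|\nabla f(y^{(r)})\|^2,\qquad F_r=\mathbb Ef(y^{(r)})-f^\star,\qquad\nu=\frac{\eta\sigma^2}n+\chi L\eta^2\sigma^2.$$
Let $\mathcal D_r$ be the expectation of $\mathcal D/n$ in round $r$. Note that $\frac1n\mathbb E\|X^{(r)}-y^{(r)}\|^2\le\Phi_r$.

Put $\epsilon=1/C_\theta$. Implicit constants in this appendix do not depend on $\epsilon$. From $\eta\le1/s$ and $\kappa^2\le\chi/q$,
$$\eta L\chi\le\epsilon,\qquad\chi\kappa^2\eta^2L^2\le\frac{\epsilon^2}{q+1/n}\le\epsilon^2\min\{n,\chi\}.\tag{14}$$

### D.2 Recursion for Consensus Distance

**Lemma 5.** We have $\Phi_0\lesssim\eta\zeta_c^2/(qL)$. There is a constant $\gamma_1>0$ such that, for small enough $\epsilon$,
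$$\Phi_{r+1}\le(1-\gamma_1/\chi)\Phi_r-\gamma_1\mathcal D_r+\mathcal O(\chi\eta^2\Gamma_r+\eta^2\sigma^2).$$

*Proof.* Initially $P=0$, so (7) gives $\Phi_0\lesssim\kappa^2\eta^2\zeta_c^2\le\eta\zeta_c^2/(qL)$.

By (3) and (4), $S^{(r+1)}$ arises from $S^{(r)}$ through three operations.

1. Subtract $\eta\big(g_i^{(r)}-\nabla f_i(y^{(r)})+\nabla f(y^{(r)})\big)$ from each $x_i$.
2. Apply one Type I step. Its vectors $\delta_{i,e}$ are those of the actual round.
3. Subtract $\eta\big(C^\circ(y^{(r+1)})-C^\circ(y^{(r)})\big)$ from the last component.

The gradient noise in the first operation has conditional mean zero, and $\Phi$ is quadratic. By Young's inequality, the value of $\frac1n\mathbb E\Phi$ after that operation is at most
$$\Big(1+\frac{\gamma_0}{4\chi}\Big)\Phi_r+\mathcal O\big(\chi\eta^2(\Gamma_r+L^2\Phi_r)+\eta^2\sigma^2\big).$$
By Lemma 3, the second operation multiplies this bound by $1-\gamma_0/\chi$ and subtracts $(1-\theta)\mathcal D_r$.

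By Young's inequality and (7), the third operation multiplies the bound by $1+\frac{\gamma_0}{4\chi}$ and adds $\mathcal O(\chi\kappa^2\eta^2L^2)\,\mathbb E\|y^{(r+1)}-y^{(r)}\|^2$. Lemma 2 gives
$$\mathbb E\|y^{(r+1)}-y^{(r)}\|^2\lesssim\eta^2(\Gamma_r+L^2\Phi_r)+(\eta^2\sigma^2+\mathcal D_r)/n.$$
By (14), the added term is at most $\mathcal O(\epsilon^2)\big(\chi\eta^2(\Gamma_r+L^2\Phi_r)+\eta^2\sigma^2+\mathcal D_r\big)$.

To finish, use $(1+\frac{\gamma_0}{4\chi})^2(1-\frac{\gamma_0}\chi)\le1-\frac{\gamma_0}{2\chi}$ and $\chi\eta^2L^2\le\epsilon^2/\chi$. ∎

Let $\Theta_r=\gamma_1^{-1}(8\eta L\chi+2/n)\Phi_r$, so that $\Theta_r\lesssim\Phi_r$. For small $\epsilon$, Lemma 5 and (14) give
$$\Theta_{r+1}\le(1-\eta L)\Theta_r-4\eta L\Phi_r-\frac2n\mathcal D_r+\frac{\eta'}{4L}\Gamma_r+\mathcal O(\eta\nu).\tag{15}$$

### D.3 Convergence Analysis for Non-convex Case

Smoothness, Lemma 2 and $\eta'\le1/L$ yield
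$$F_{r+1}\le F_r-\frac{\eta'}2\Gamma_r+\frac{\eta'L^2}2\Phi_r+\frac{L\eta^2\sigma^2}{2n}+\frac Ln\mathcal D_r.$$
Add $L$ times (15) and sum over $r$. Since $\mathsf G(X^{(r)})\le2\Gamma_r+2L^2\Phi_r$,
$$\frac1R\sum_{r<R}\mathsf G(X^{(r)})\lesssim\frac{r_0}{\eta R}+\frac{\zeta_c^2}{qR}+L\nu.$$
The claim follows with $\eta=\min\big\{\frac1s,\ (\frac{nr_0}{L\sigma^2R})^{1/2},\ (\frac{r_0}{\chi L^2\sigma^2R})^{1/3}\big\}$.

### D.4 Convergence Analysis for Convex Cases

Smoothness and $\mu$-convexity give
$$\langle\nabla f_i(x_i),y-x^\star\rangle\ge f_i(y)-f_i(x^\star)-L\|x_i-y\|^2+\tfrac\mu4\|y-x^\star\|^2,$$
$$\Big\|\frac1n\sum_i\nabla f_i(x_i)\Big\|^2\le\frac{2L^2}n\|X-y\|^2+4L(f(y)-f^\star).$$
Let $d_r=\mathbb E\|y^{(r)}-x^\star\|^2$. For $\eta'\le1/(4L)$, Lemma 2 then gives
$$d_{r+1}\le\Big(1-\frac{\eta'\mu}2\Big)d_r-\eta'F_r+3\eta'L\Phi_r+\frac{\eta^2\sigma^2}n+\frac2n\mathcal D_r.$$
We also have $\Gamma_r\le2LF_r$ and $\mathsf F(X^{(r)})\le2F_r+L\Phi_r$. Adding (15), we find that $E_r=d_r+\Theta_r$ satisfies
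$$E_{r+1}\le\Big(1-\frac{\eta\mu}4\Big)E_r-\frac\eta8\mathsf F(X^{(r)})+\mathcal O(\eta\nu).\tag{16}$$

For $\mu=0$, summing (16) bounds the average of $\mathsf F(X^{(r)})$ by $\mathcal O\big(\frac{r_0}{\eta R}+\frac{\zeta_c^2}{qLR}+\nu\big)$. Take $\eta=\min\big\{\frac1s,\ (\frac{nr_0}{\sigma^2R})^{1/2},\ (\frac{r_0}{\chi L\sigma^2R})^{1/3}\big\}$.

For $\mu>0$, let $\hat r=r_0+\zeta_c^2/(qLs)$, so that $E_0+\Phi_0\lesssim\hat r$. Unrolling (16) gives
$$d_r\lesssim(1-\eta\mu/4)^r\hat r+\nu/\mu.$$
Unrolling Lemma 5 gives the same bound for $\Phi_r$, because $\chi\eta^2\Gamma_r\le d_r/\chi$ and $\eta\mu/4\le\gamma_1/(2\chi)$. Combining these two bounds with the $\omega_r$-weighted sum of (16), the left side of the strongly convex claim is
$$\mathcal O\Big(\frac{\hat r}\eta\exp\Big[-\frac{\eta\mu R}4\Big]+\nu\Big).$$
Take $\eta=\min\big\{\frac1s,\ \frac4{\mu R}\log(3+\mu^2nR^2\hat r/\sigma^2)\big\}$.

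In all three cases, the bounds for $\bar x^{(r)}$ follow from $\mathbb E\|\bar x^{(r)}-y^{(r)}\|^2\le\Phi_r$ or from convexity. ∎

## Appendix E. Proof of Theorem 2

From here on, $\sigma_K^2=\sigma^2/K$.

**Lemma 6 (Descent Lemma).** If $y^0=x^0$, $y^{t+1}=y^t-\eta(\nabla f(y^t)+\varepsilon^t)$ and $\eta\le1/(2L)$, then
$$\sum_{t<T}\Big(\|\nabla f(y^t)\|^2+\frac{\|y^{t+1}-y^t\|^2}{2\eta^2}\Big)\le\frac{2r_0}\eta+\sum_{t<T}\|\varepsilon^t\|^2.$$

*Proof.* With $z=y^{t+1}-y^t$, we have $\langle\nabla f(y^t),z\rangle=\frac\eta2\|\varepsilon^t\|^2-\frac\eta2\|\nabla f(y^t)\|^2-\frac1{2\eta}\|z\|^2$. Insert this into the smoothness inequality and sum. ∎

**Proof of Theorem 2.** Let $V^t=X^t-\eta\tilde G^t$, $y^0=x^0$ and $y^{t+1}=\hat v^t=\hat x^t-\eta\bar g^t$. Set $\Delta_t=\mathbb E\|y^{t+1}-y^t\|^2$, $\mathcal R_0=0$ and
$$\mathcal R_{t+1}=\tfrac1n\mathbb E\big[\mathcal R(u^{t+1};V^t)+\|X^{t+1}-y^{t+1}\|_m^2\big].$$
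Lemma 6 applies with $\mathbb E\|\varepsilon^t\|^2\lesssim L^2\mathcal R_t+\sigma_K^2/n$.

Let $\rho=\exp[-\gamma_0K/(2\kappa)]$. For large $C_\theta$, it is at most $\exp(-\Lambda)$ times any prescribed small constant. For $t\ge1$, Lemma 4 with $V'=V^{t-1}$ and smoothness give
$$\mathcal R_{t+1}\lesssim\rho\,(\mathcal R_t+\mathcal R_{t-1}+\Delta_{t-1}+\eta^2\sigma_K^2).$$
For $t=0$, take $V'=X^0$ and use $\|\nabla f(x^0)\|^2\le2Lr_0$. This gives
$$\tfrac1n\mathbb E\|V^0-X^0\|_m^2\lesssim\eta^2(\zeta_0^2+Lr_0+\sigma_K^2).$$
The $R_0$ additional exchanges therefore ensure $\mathcal R_1\lesssim\rho\eta^2(Lr_0+\sigma_K^2)$. Summing over $t$,
$$L^2\sum_{t<T}\mathcal R_t\lesssim\rho\Big(L^2\sum_{t<T}\Delta_t+Lr_0+T\sigma_K^2\Big).$$
For small $\rho$, the left side of Lemma 6 absorbs the terms $\Delta_t$. Hence
$$\frac1T\sum_{t<T}\mathsf G(X^t)\lesssim\frac{Lr_0}T+\frac{\sigma^2}{nK}+\frac{\rho\sigma^2}K.$$
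By the definition of $\Lambda$, either $\rho\le1/n$ or $\rho\sigma^2\le\kappa^2Lr_0/R$. The theorem now follows from $K\ge\kappa$, $T\ge R/(4K)$ and the choice of $K$. ∎

## Appendix F. Proof of Theorem 3

### F.1 Technical Lemma

**Lemma 7.** If $q_e\ge W_e$ for all $e$, then $Y=\mathsf{Mix}_K(V)$ satisfies
$$\mathbb E\bar y=\bar v,\qquad\mathbb E\|\bar y-\bar v\|^2\le\frac{\operatorname{var}(V)}n,\qquad\mathbb E\operatorname{var}(Y)\le\exp\Big[-\frac{pK}8\Big]\operatorname{var}(V).$$

*Proof.* Consider one round, and let $\mathcal Q=\sum_eW_e\|x_i-x_j\|^2$. We have $\mathbb EX^+=X-\frac14X(I-W)$ and $(I-W)^2\preceq2(I-W)$. Thus
$$\|\mathbb EX^+-\bar x\|^2\le\|X-\bar x\|^2-\tfrac38\mathcal Q.$$
The columns of $X^+$ are independent. Their total variance is at most $\frac18\sum_e\frac{W_e^2}{q_e}\|x_i-x_j\|^2\le\mathcal Q/8$. Therefore
$$n\,\mathbb E\operatorname{var}(X^+)\le n\operatorname{var}(X)-\mathcal Q/4,\qquad\mathbb E\|\bar x^+-\bar x\|^2\le\mathcal Q/(8n^2).$$
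The first inequality and (1) give the contraction. It also shows that the expected sum of $\mathcal Q$ over all rounds is at most $4n\operatorname{var}(V)$. Since $\bar x$ is a martingale, the other two claims follow. ∎

### F.2 Additional Notation

Let $\lambda=n^{-1/2}$, and let $\nabla\mathbf f(x)$ have columns $\nabla f_i(x)$. Define
$$\Xi_t=\mathbb E\operatorname{var}(X^t),\qquad A_t=\mathbb E\operatorname{var}(Z^t),\qquad Q_t=\mathbb E\operatorname{var}(\nabla\mathbf f(\bar x^t)-H^t),$$
$$B_t=\mathbb E\|\bar h^t\|^2,\qquad\Delta_t=\mathbb E\|\bar x^{t+1}-\bar x^t\|^2.$$
The letters $\Xi,A,Q,B,\Delta$ without an index denote the sums over $t<T$. These sums are finite by Assumptions 1 and 2.

For the call to $\mathsf{Avg}$ in epoch $k$, with final state $u$ and output $O$, let
$$\mathcal R_k=\tfrac1n\mathbb E\big[\mathcal R(u;\tilde H^{kn})+\|O-\bar h^{kn}\|_m^2\big].$$
For the warm-up, with final state $u$, let
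$$\mathcal R_{-1}=\tfrac1n\mathbb E\big[\mathcal R(u;\tilde H^0)+\|\mathsf{Avg}_{R_0}(\tilde G)-\bar g\|_m^2\big].$$
Let $\mathcal S$ be the sum of $\mathcal R_k$ over all $k\ge-1$ with $(k+1)n\le T$.

Put $\rho=\max\{\exp[-pK/8],\ \exp[-\gamma_0nK/(2\kappa)]\}$. Since $\kappa\le6n/p$, a large $C_\theta$ makes $n^2\rho$ smaller than any prescribed constant. Until the final step, implicit constants do not depend on $C_\theta$.

### F.3 Convergence Analysis

**Warm-up.** By Lemma 4, both $\frac1n\mathbb E\|G\|^2$ and $\frac1n\mathbb E\|H^0\|^2$ are $\mathcal O(\zeta_0^2+Lr_0+\sigma_K^2)$. Apply Lemma 4 to the first call with $V'=0$, and to the second with $V'=\tilde G$. The choice of $R_0$ gives
$$\mathcal R_{-1}\le n^{-2}(Lr_0+\sigma_K^2),\qquad B_0\le\mathcal R_{-1},\qquad Q_0\le2\sigma_K^2+2\mathcal R_{-1}.\tag{17}$$

**Consensus distance.** Lemma 7 gives $\Xi_{t+1}\le2\rho(\Xi_t+\eta^2A_t)$, and $\Xi_0=0$. Smoothness gives $A_t\lesssim Q_t+L^2\Xi_t+\sigma_K^2$. Hence
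$$\Xi\le4\rho\eta^2A,\qquad A\lesssim Q+L^2\Xi+T\sigma_K^2.\tag{18}$$

**Drift of the correction.** Let $\xi^t$ be the mean column of $Z^t-\mathsf{Mix}_K(Z^t)$. By Lemma 7, these vectors are martingale differences with $\mathbb E\|\xi^t\|^2\le A_t/n$.

For $k\ge1$, the subtraction at the end of epoch $k-1$ cancels $\bar h^{(k-1)n}$, up to the error of $\mathsf{Avg}$. So, for $t$ in epoch $k$,
$$\bar h^t=\lambda\sum_{t'=\max\{0,(k-1)n\}}^{t-1}\xi^{t'}+z_k,\qquad\mathbb E\|z_k\|^2\le\mathcal R_{k-1}.$$
This also holds for $k=0$, with $z_0=\bar h^0$. Each $t'$ occurs in at most $2n$ of these sums. Therefore
$$B\le4A/n+2n\mathcal S.\tag{19}$$

**Error of the averaging routine.** Lemma 7 gives $\frac1n\mathbb E\|Z^t-\mathsf{Mix}_K(Z^t)\|^2\lesssim A_t$. Since $\lambda^2n=1$, Cauchy–Schwarz and (6) give, for $k\ge1$,
$$\tfrac1n\mathbb E\|H^{kn}-H^{(k-1)n}\|^2\lesssim\sum_{t=(k-1)n}^{kn-1}A_t+B_{(k-1)n}+\mathcal R_{k-1}.$$
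Apply Lemma 4 with $V'=\tilde H^{(k-1)n}$ for $k\ge1$, and with $V'=\tilde H^0$ for $k=0$. Summing over epochs gives $\mathcal S\le\mathcal R_{-1}+\mathcal O(\rho)(\mathcal S+A+B)$. Since $n^2\rho$ is small, (19) yields
$$\mathcal S\lesssim\mathcal R_{-1}+\rho A,\qquad B\lesssim A/n+n\mathcal R_{-1}.\tag{20}$$

**Tracking error.** Let $Y^t=\nabla\mathbf f(\bar x^t)-H^t$. By (6), $Y^{t+1}=(1-\lambda)Y^t+\lambda U^t$, where
$$U^t=\nabla\mathbf f(\bar x^t)-G^t+\mathsf{Mix}_K(Z^t)+\sqrt n\,\big(\nabla\mathbf f(\bar x^{t+1})-\nabla\mathbf f(\bar x^t)+O^t\big).$$
Convexity of $\operatorname{var}$ gives
$$Q_{t+1}\le(1-\lambda)Q_t+\mathcal O(\lambda)\big(L^2\Xi_t+\sigma_K^2+\rho A_t+nL^2\Delta_t+n\,\mathbb E\operatorname{var}(O^t)\big).$$
Unrolling this recursion and summing over $t$,
$$Q\lesssim\min\{T,\sqrt n\}\,Q_0+L^2\Xi+T\sigma_K^2+\rho A+nL^2\Delta+n\mathcal S.$$
Insert (17), (18) and (20), and absorb the term $\mathcal O(n\rho)A$. We obtain
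$$A\lesssim T\sigma_K^2+nL^2\Delta+n\mathcal R_{-1}.\tag{21}$$

**Descent.** By Lemma 7, $\bar x^{t+1}$ differs from $\bar x^t-\eta(\bar g^t-\bar h^t)$ by a vector of second moment at most $\frac2n(\Xi_t+\eta^2A_t)$. So Lemma 6 applies to $y^t=\bar x^t$, and (17)–(21) give
$$\sum_{t<T}\mathbb E\|\varepsilon^t\|^2\lesssim L^2\Xi+\frac{T\sigma_K^2}n+B+\frac{\Xi}{n\eta^2}+\frac An\lesssim L^2\Delta+\frac{T\sigma_K^2}n+Lr_0.$$
The factor $1/n$ from Lemma 7 has cancelled the factor $n$ in front of $L^2\Delta$ in (21).

Since $\eta=1/(C_\theta L)$, the left side of Lemma 6 absorbs $\mathcal O(L^2\Delta)$. Thus
$$\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2+L^2\Delta\lesssim Lr_0+T\sigma_K^2/n.$$
By (18) and (21), $L^2\Xi$ obeys the same bound. Hence
$$\frac1T\sum_{t<T}\mathsf G(X^t)\lesssim\frac{Lr_0}T+\frac{\sigma^2}{nK}.$$
The theorem follows from $T\ge R/(4K)$ and the choice of $K$. ∎

## Appendix G. Proof of Theorem 4

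Call a walk of $k$ delivered messages, sent in strictly increasing rounds, a *relay* of length $k$. Take $k=\lceil6R\bar q+\log_2(2n)\rceil$. The expected number of such relays within $R$ rounds is at most
$$n\binom Rk\bar q^{\,k}\le n\Big(\frac{3R\bar q}k\Big)^k\le\frac12.$$
So, with probability at least $\frac12$, there is none. Let $d=\lceil k/\ell\rceil+1$. The assumption on $R$ gives $d\lesssim R\bar q/\ell$.

We use the function $h=\sum_{t=1}^dh_t$ on $\mathbb R^d$ of Carmon et al. [16], where
$$h_1(x)=-\psi(1)\phi(x_1),\qquad h_t(x)=\psi(-x_{t-1})\phi(-x_t)-\psi(x_{t-1})\phi(x_t)\quad(t\ge2).$$
By [16, Lemmas 1–3], it has the following properties.

- The functions $\psi,\phi$ and their first two derivatives are bounded, and $\psi=0$ on $(-\infty,\frac12]$.
- We have $h(0)-\inf h\le12d$.
- If $x_d=0$, then $\|\nabla h(x)\|\ge1$.

Terms of the same parity involve disjoint coordinates. Hence the partial sums $h_{\rm odd}$ and $h_{\rm even}$ are $L_0$-smooth for an absolute constant $L_0$.

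Let $I_{\rm odd}$ and $I_{\rm even}$ be the two node sets, and let $\lambda^2=2L_0r_0/(3Ld)$. For $i\in I_{\rm odd}$, set
$$f_i(x)=\frac n{|I_{\rm odd}|}\cdot\frac{L\lambda^2}{8L_0}\,h_{\rm odd}(x/\lambda).$$
Define $f_i$ in the same way on $I_{\rm even}$, and set $f_i=0$ elsewhere. Every $f_i$ is $L$-smooth, and $f(0)-f^\star\le r_0$. Moreover, $x_d=0$ implies $\|\nabla f(x)\|^2\ge Lr_0/(96L_0d)$.

Let $t\ge2$, and consider a point with $x_t=0$. There $\partial_tf_i$ can be nonzero only if node $i$ holds $h_t$ and $x_{t-1}\ne0$. So coordinate $t$ can originate only in the set holding $h_t$, at a node that already knows coordinate $t-1$. That coordinate originates only in the other set, at least $\ell$ hops away.

Knowing coordinate $d$ therefore requires a relay of length at least $(d-1)\ell\ge k$. With probability at least $\frac12$, every output has $x_d=0$. Thus
$$\mathbb E\|\nabla f(x)\|^2\ge\frac{Lr_0}{192L_0d}\gtrsim\frac{\ell Lr_0}{\bar qR}.\qquad∎$$
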